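# The Price of Width in Contextual Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the neural network-accompanied Gaussian process (NN-AGP) model, the reward is the inner product of a network output and a Gaussian process with $m$ outputs. The known regret bound grows like $\sqrt m$. We ask how the optimal Bayesian regret really depends on the width $m$, and we answer for Matérn kernels of smoothness $\nu\in(0,1)\cup(1,2)$ in every dimension. For $m\le\log T$, width costs a factor $(\Theta(\log T)/m)^{qm}$, with an explicit $q>0$. At $m\asymp\log T$ the exponent of the horizon $T$ changes, and beyond this threshold it equals the information-gain exponent. The NN-AGP-UCB algorithm is optimal at every width, up to a power of $\log T$ that does not depend on $m$.

## 1 Introduction

Zhang et al. [1] model the reward of a decision $\mathbf x\in[0,1]^d$ in a context $\boldsymbol\theta$ as $\boldsymbol g(\boldsymbol\theta)^\top\mathbf p(\mathbf x)$. Here $\boldsymbol g$ is a neural network and $\mathbf p$ is a multi-output Gaussian process (GP). The user selects their common output dimension $m$, which we call the *width*. The analysis in [1] bounds the maximum information gain by $m$ times its scalar value. For a Matérn-$\nu$ kernel, this gives the regret bound
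$$\tilde{\mathcal O}\big(\sqrt m\;T^{(\nu+d)/(2\nu+d)}\big).\tag{1}$$

According to (1), width is cheap and has no effect on the exponent of $T$. Information gain, however, measures the cost of learning $\mathbf p$ everywhere. A decision matters only if it is nearly optimal for some context, that is, if $\mathbf p(\mathbf x)$ lies near the boundary of the convex hull of the range of $\mathbf p$. For a rough GP the number of such decisions turns out to be very sensitive to $m$.

**Contribution.** We determine the optimal regret jointly in $m$ and $T$.

1. We characterize it by a geometric functional of the prior, up to logarithmic factors that are uniform in $m\le T$. NN-AGP-UCB attains it, and uniformly distributed network outputs are a worst case (Theorem 1).
2. We estimate this functional from both sides (Theorem 2). For example, let $\nu=1/2$ and $d=1$. Up to logarithmic factors, the optimal regret is
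$$\sqrt T\,\Big(\frac{\Theta(\log T)}m\Big)^{m/2}\ \ (3\le m\le\log T),\qquad m^{1/4}\,T^{3/4}\,e^{-\Theta(\log^2T/m)}\ \ (\log T\le m\le T).$$
3. We deduce that any bound with a smaller exponent of $T$ than (1) must be exponential in $m$ (Corollary 1).

### 1.1 Related work

Information-gain bounds were introduced in [2], extended to contexts in [3], and sharpened in [4]. For deterministic rewards in a ball of a reproducing kernel Hilbert space, they are essentially tight [5, 6]. For a single GP sample path they are not. Regret of order $\sqrt T$, up to logarithms, is known for smooth paths on an interval [7], for Brownian motion [8], and for Matérn kernels with $\nu>2$ [9, 10, 11]. Those works have no contexts. Our upper bound uses their idea of localizing the information gain; see also [12]. We know of no earlier lower bound on the Bayesian regret of NN-AGP in terms of $m$.

The closest geometric result concerns an $n$-step random walk in $\mathbb R^m$. For fixed $m$, its convex hull has asymptotically $2(\log n)^{m-1}/(m-1)!$ vertices on average [13]. A related absorption threshold occurs at $m\asymp\log n$ [14]. The vertex formula rests on exchangeable increments, which Matérn fields lack, and Proposition 1 is our substitute for it. For $d=1$, the exponent $D$ below agrees with the dimension found by Molchan [15] for the convex minorant of integrated fractional Brownian motion.

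Three further tools have known origins. Cameron–Martin shifts are used to remove drifts in [15, 16]. Bounding volumes from below by a correlation inequality goes back to Gluskin [17]. Hypercontractivity is used to study the stability of maximizers in [18].

## 2 Main procedure

Let $\mathcal X=[0,1]^d$. The entries of $\mathbf p=(p_1,\dots,p_m)$ are independent centered GPs with the Matérn kernel, which we write as a mixture of Gaussian kernels:
$$k(x-x')=\frac1{\Gamma(\nu)}\int_0^\infty\tau^{\nu-1}\exp\Big(-\tau-\frac{\kappa^2\|x-x'\|^2}{4\tau}\Big)d\tau,\qquad\nu\in(0,1)\cup(1,2).\tag2$$
As in Theorem 1 of [1], the network and the prior are known. We normalize the prior variance of the reward to one, so that $u_t=\boldsymbol g(\boldsymbol\theta_t)$ is a unit vector. The coregionalization model with covariance $\mathbf Ak$ reduces to this one on replacing $\boldsymbol g$ by $\mathbf A^{1/2}\boldsymbol g$.

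In round $t$ the learner sees $u_t$ and selects $x_t\in\mathcal X$. It observes $f_t(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $f_t=u_t^\top\mathbf p$ and $\sigma>0$. The contexts are exogenous: they are independent of $\mathbf p$, the noise and the learner's randomization. Define
$$\Delta_t=\max_{\mathcal X}f_t-f_t(x_t),\qquad\mathcal R_T=\mathbb E\sum_{t=1}^T\Delta_t,\qquad\mathcal R^*(m,T)=\inf_{\text{policies}}\ \sup_{u_1,\dots,u_T}\mathcal R_T .$$
Thus $\mathcal R^*$ is the best guarantee that holds for all networks of width $m$ and all contexts. It is nondecreasing in $m$.

Let $\mu_{t-1}$ and $\sigma_{t-1}$ be the posterior mean and standard deviation of $f_t$. The algorithm of [1] is as follows.

**Algorithm 1 (NN-AGP-UCB).** In round $t$, select
$$x_t\in\arg\max_{x\in\mathcal X}\{\mu_{t-1}(x)+\beta_t^{1/2}\sigma_{t-1}(x)\}.$$

We take $\beta_t=\beta\log(t+1)$, where $\beta=\beta(d,\nu)$ is a large constant.

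## 3 Statistical properties

Write $L=\log T$. Positive constants $c,C$ depend only on $(d,\nu,\kappa,\sigma)$ and may change from line to line. We assume that $T$ exceeds such a constant. The notation $a\lesssim b$ means $a\le L^Cb$. **No constant depends on $m$.**

### 3.1 Specification of near-optimal decisions

A *scale* is a number $r=2^{-J}$ with $0\le J\le\lceil\nu^{-1}\log_2T\rceil$. For a scale $r$, let
$$Z_r=r\mathbb Z^d\cap\mathcal X,\qquad Z_r^\circ=Z_r\cap[\tfrac14,\tfrac34]^d,\qquad\varepsilon=5Lr^\nu .$$
For $z\in Z_r$, let $K_z$ be the set of functions $h$ with $\max_{\mathcal X}h\le h(z)+\varepsilon$. With $u$ uniform on the unit sphere, put
$$V_z=\mathbb P(u^\top\mathbf p\in K_z\mid\mathbf p),\qquad v_z=\mathbb EV_z .$$
So $V_z$ is the fraction of directions for which $z$ is nearly optimal. Finally, define
$$\Psi_r=r^\nu\sum_{z\in Z_r}\mathbb E\min\{TV_z,\ mr^{-2\nu}\},\qquad\Psi=\max_r\Psi_r .$$
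The minimum compares the number of rounds in which $z$ is relevant with the number needed to learn $\mathbf p$ near $z$ to accuracy $r^\nu$.

### 3.2 Cumulative regret

**Theorem 1.** *Suppose $1\le m\le T$.*

1. *NN-AGP-UCB has $\mathcal R_T\lesssim\Psi$ for every exogenous context sequence.*
2. *If the $u_t$ are independent and uniform on the sphere, every policy has $\mathcal R_T\gtrsim\Psi$.*

*In particular, $\Psi\lesssim\mathcal R^*(m,T)\lesssim\Psi$.*

### 3.3 Dependence on the width

Set
$$D=d\max\{\nu-1,0\},\qquad q=\frac\nu{2\nu+D},\qquad\bar q=\frac\nu{2\nu+d}.$$
Then $\bar q<q$, and the exponent in (1) is $1-\bar q$. Call a scale *fine* if $r^\nu\le T^{-\bar q/4}$; in that case $cL\le J\le CL$. Let $\Pi_r=\sum_{z\in Z_r^\circ}\mathbb EV_z^2$.

**Proposition 1.** *Suppose $d+2\le m\le L$.*

1. *The expected number of $z\in Z_r$ such that $u^\top\mathbf p\in K_z$ for some unit vector $u$ is $\lesssim r^{-D}(CL/m)^m$.*
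2. *If $r$ is fine, then $\Pi_r\lesssim r^D(Cm/L)^m$.*

**Proposition 2.** *Suppose $L\le m\le T$.*

1. *If $r$ is fine, there is a set $\mathcal A\subset Z_r$, determined by $\mathbf p$, with $\mathbb E|\mathcal A|\lesssim r^{-d}e^{-cL^2/m}$ and $\mathbb E\sum_{z\notin\mathcal A}V_z\lesssim e^{-cL^2/m}$.*
2. *If $r\le1/16$, then $\Pi_r\lesssim r^de^{CL^2/m}$.*

These estimates give the main result.

**Theorem 2.** *If $d+2\le m\le\log T$, then*
$$T^{1-q}\Big(\frac{c\log T}m\Big)^{qm}\ \lesssim\ \mathcal R^*(m,T)\ \lesssim\ T^{1-q}\Big(\frac{C\log T}m\Big)^{qm}.\tag3$$
*If $\log T\le m\le T$, then*
$$m^{\bar q}\,T^{1-\bar q}\,e^{-C\log^2T/m}\ \lesssim\ \mathcal R^*(m,T)\ \lesssim\ m^{\bar q}\,T^{1-\bar q}\,e^{-c\log^2T/m}.\tag4$$

**Corollary 1.**

1. *Let $d+2\le m=m(T)=T^{o(1)}$. The exponent $\log\mathcal R^*/\log T$ tends to $1-q$ if and only if $m/\log T\to0$. It tends to $1-\bar q$ if and only if $m/\log T\to\infty$.*
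2. *Suppose $\mathcal R^*(m,T)\le M(m)\,T^a$ for all $m$ and $T$, where $a<1-\bar q$. Then $\liminf_{m\to\infty} m^{-1}\log M(m)>0$.*

We close this section with a comparison to (1). For fixed $m\ge d+2$, the optimal regret is $T^{1-q}(\log T)^{qm+O(1)}$, so each further output costs on average a factor $(\log T)^q$. These factors accumulate until, at logarithmic width, they change the exponent of $T$. From $m=\log^2T$ onward the growth is $m^{\bar q}$, which is slower than $\sqrt m$. The factor $\sqrt m$ therefore describes neither regime.

## 4 Conclusion & impact

For rough kernels, the width of an NN-AGP model should be measured against $\log T$. Well below this level, the regret is polynomially smaller than the information gain suggests. Well above it, that advantage disappears. NN-AGP-UCB needs no retuning between the two regimes.

The results have limitations. We do not treat $\nu=1$, $\nu\ge2$, or a learned network. The lower bounds use network outputs spread over the whole sphere, and a particular network may be easier. Finally, our constants $c$ and $C$ do not match, so in the window $m\asymp\log T$ we know the exponent only through $\Psi$.

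# Supplementary Materials

## 5 Proof

### 5.1 Preliminaries

Let $F$ be a scalar GP on $\mathbb R^d$ with kernel $k$, so that $v_z=\mathbb P(F\in K_z)$. Its Cameron–Martin space $H$ has norm
$$\|h\|_H^2=c\int|\hat h(\omega)|^2(\kappa^2+\|\omega\|^2)^{\nu+d/2}d\omega .$$
We write $|x|$ for the maximum norm on $\mathbb R^d$ and $B(z,\rho)$ for its closed balls.

The symbol $\delta$ denotes a quantity at most $T^{-A}$, where the constant $A$ can be prescribed at the cost of changing $c$ and $C$. Thus $\delta$ absorbs factors such as $T$, $e^J$ and grid sizes. An event of probability $\delta$ is called *rare*.

Besides Gaussian concentration and Dudley's bound [19], we use two inequalities.

* **Correlation inequality** [20]. Under a centered Gaussian law, finitely many symmetric convex sets satisfy $\mathbb P(\bigcap_iS_i)\ge\prod_i\mathbb P(S_i)$.
* **Hypercontractivity** [19]. Let $F'=\varrho F+\sqrt{1-\varrho^2}\,\tilde F$, where $\tilde F$ is an independent copy of $F$. Then $\mathbb P(F\in K,F'\in K)\le\mathbb P(F\in K)^{2/(1+|\varrho|)}$.

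Let $P_zh$ be the Taylor polynomial of $h$ at $z$ of degree $n=\lfloor\nu\rfloor$. For $j\ge0$ set
$$X_{z,j}(h)=2^{j\nu}\sup_{B(z,2^{1-j})}|h-P_zh| .$$
Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals one on $\{1\le|x|\le2\}$ and is supported in $\{3/4<|x|<3\}$. Given $z$, put $\psi_j(x)=2^{-j\nu}\psi(2^j(x-z))$. Distinct indices of equal parity give disjoint supports.

**Lemma 1.** *We have*
$$\mathbb EX_{z,j}(F)^2\le C,\qquad\sum_jX_{z,j}(h)^2\le C\|h\|_H^2,\qquad\Big\|\sum_ja_j\psi_j\Big\|_H^2\le C\sum_ja_j^2 .$$

*Proof.* The quantity $X_{z,j}(h)$ is at most $C2^{j(\nu-n)}$ times the oscillation of $\nabla^nh$ on $B(z,2^{1-j})$. Since $\mathbb E\|\nabla^nF(x)-\nabla^nF(y)\|^2\le C|x-y|^{2(\nu-n)}$, Dudley's bound gives the first claim.

Let $b_i$ be the $H$-norm of the part of $h$ in the $i$-th dyadic frequency band, $i\ge0$. Fourier inversion and the Cauchy–Schwarz inequality give
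$$X_{z,j}(h)\le C\sum_ib_i\,2^{(j-i)(\nu-n)}\min\{1,2^{i-j}\}.$$
As $0<\nu-n<1$, Young's inequality gives the second claim.

For $i\le j$, bound $|\hat\psi_j|$ by $C2^{-j(\nu+d)}$ in the Fourier formula for the inner product. This gives $|\langle\psi_i,\psi_j\rangle_H|\le C2^{-(j-i)(\nu+d)}$, and the third claim follows. $\square$

Call $h$ *regular* if $X_{z,J}(h)\le C\sqrt L$ for every scale $2^{-J}$ and every $z\in Z_{2^{-J}}$, and if $|h(x)-h(y)|\le C\sqrt L\,|x-y|^{\nu/2}$ on $\mathcal X$. By Gaussian concentration, $F$ is regular outside a rare event. Let $\mathcal G\subset\mathcal X$ be a grid with mesh at most $T^{-4/\nu}$ and at most $T^C$ points. A regular $h$ has two properties.

**(R1)** If $h(x)\ge\max_{\mathcal X}h-4Lr^\nu$, then $h\in K_z$ for some $z\in Z_r\cap B(x,r)$. Indeed, on the grid cell containing $x$, the function $h$ is within $C\sqrt Lr^\nu$ of an affine function, which is maximized at a vertex.

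**(R2)** Moving a point to its nearest neighbor in $\mathcal G$ changes $h$ by at most $C\sqrt L\,T^{-2}$.

**Lemma 2.** *Let $G$ be a Gaussian process, and let $\phi$ have Cameron–Martin norm at most $a/\sqrt L$, where $a\le CL$. If $0\le W\le1$, then $\mathbb EW(G+\phi)\le e^{Ca}\,\mathbb EW(G)+\delta$.*

*Proof.* Let $s$ be the norm of $\phi$. Under the law of $G+\phi$, its log-density with respect to the law of $G$ is $\mathcal N(s^2/2,s^2)$. This exceeds $Ca$ only on a rare event. $\square$

For a scale $r$, put $\rho=L^{2/\nu}r$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ supported in $B(0,1)$ with $\chi(0)=1$. Define
$$\phi_z=2\varepsilon\,\chi\big((\cdot-z)/\rho\big),\qquad I_z=\{h:\ h\le h(z)-\varepsilon\text{ on }\mathcal X\setminus B(z,\rho)\}.$$
If $\rho\le1$, then
$$\|\phi_z\|_H\le C\varepsilon\rho^{-\nu}\le C/L,\qquad K_z+\phi_z\subset I_z,\qquad\sum_{z\in Z_r}\mathbf 1_{I_z}\lesssim1 .\tag5$$
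The last bound holds because $I_z\cap I_{z'}=\emptyset$ when $|z-z'|>\rho$.

**Lemma 3.** *We have $\sum_{Z_r}v_z\lesssim1$, also with $3\varepsilon$ in place of $\varepsilon$. If $r\le1/16$, then $\sum_{Z_r^\circ}v_z\ge c$, and $v_z\lesssim r^d$ for $z\in Z_r^\circ$. Moreover, $\Psi\ge c\sqrt{mT}$.*

*Proof.* If $\rho>1$, then $|Z_r|\lesssim1$. Otherwise (5) and Lemma 2 give $v_z\le C\,\mathbb P(F\in I_z)+\delta$, and we sum over $z$. The same argument applies with tolerance $3\varepsilon$, and with $[0,1/4]^d$ in place of $\mathcal X$.

Let $\bar v=\mathbb P(F\le F(0)+\varepsilon\text{ on }B(0,1/4))$. By stationarity, each grid point of $[0,1/4]^d$ is $\varepsilon$-optimal in that cube with probability at least $\bar v$. Hence $\bar v\lesssim r^d$. Also $v_z\le\bar v$ on $Z_r^\circ$.

Since $H$ contains smooth bumps, $F$ is maximized over $\mathcal X$ in $[1/3,2/3]^d$ with positive probability. So (R1) gives $\sum_{Z_r^\circ}v_z\ge c$.

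For the last claim, take the largest scale $r\le1/16$ with $mr^{-2\nu}\ge T$. Then $\Psi_r\ge cTr^\nu$. $\square$

### 5.2 Proof of Theorem 1

*Proof of part 1.* Condition on the contexts. The rounds $t\le\sqrt T$ cost $C\sqrt T$ in total. For large $\beta$, the following holds in each later round with probability at least $1-T^{-2}$: the function $f_t$ is regular, and $|f_t-\mu_{t-1}|\le\beta_t^{1/2}\sigma_{t-1}$ on $\mathcal G\cup\{x_t\}$. By the Cauchy–Schwarz inequality, failures cost $C$ in total. In the other rounds, regularity and the selection rule give
$$\Delta_t\le\min\{L,\ 2\beta_t^{1/2}\sigma_{t-1}(x_t)+1/T\}.$$

Rounds with $\Delta_t\le L/T$ cost at most $L$. Each remaining round has $Lr^\nu<\Delta_t\le4Lr^\nu$ for some scale $r$, and therefore $\sigma_{t-1}^2(x_t)\ge cLr^{2\nu}$. Using (R1), assign it to a pair $(r,z)$ with $|x_t-z|\le r$ and $f_t\in K_z$.

Let $\mathcal T$ be the set of rounds assigned to $(r,z)$, and let $\Sigma$ be the prior kernel matrix of $(u_t,x_t)_{t\in\mathcal T}$. Splitting $\mathbf p$ into $P_z\mathbf p$ and a remainder gives $\Sigma\preceq2\Sigma_1+2\Sigma_2$. Here $\Sigma_1$ has rank at most $m(d+1)$ and trace at most $CT$, and $\operatorname{tr}\Sigma_2\le C|\mathcal T|r^{2\nu}$.

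Discarding the rounds outside $\mathcal T$ can only increase posterior variances. The log-determinant bound of [2], which holds for every design, therefore gives
$$cLr^{2\nu}|\mathcal T|\le\sum_{t\in\mathcal T}\sigma_{t-1}^2(x_t)\le C\log\det(I+\sigma^{-2}\Sigma)\le CmL+C|\mathcal T|r^{2\nu}.$$
Consequently,
$$|\mathcal T|\le C\min\Big\{\sum_{t=1}^T\mathbf 1\{u_t^\top\mathbf p\in K_z\},\ mr^{-2\nu}\Big\}.$$

The right side keeps its law if $\mathbf p$ is multiplied by an independent Haar orthogonal matrix. By Jensen's inequality for that matrix, $\mathbb E|\mathcal T|\le C\,\mathbb E\min\{TV_z,mr^{-2\nu}\}$. Multiplying by $4Lr^\nu$ and summing gives $\mathcal R_T\lesssim\Psi+\sqrt T$. Lemma 3 absorbs the last term. $\square$

For part 2, let the contexts be independent and uniform. Fix a policy and a scale with $\rho\le1/16$. Put $n_1=m\rho^{-2\nu}L^{-4}$. Call $z\in Z_r$ *light* in round $t$ if

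* it is farther than $3\rho$ from every corner of $\mathcal X$, and
* at most $n_1$ of $x_1,\dots,x_{t-1}$ lie in $B(z,2L\rho)$.

**Lemma 4.** *In every round, $\mathbb E\sum_{z\ \mathrm{light}}V_z\lesssim r^{-\nu}\,\mathbb E\Delta_t+\delta$.*

*Proof.* Let $\mathbb P_t$ denote conditioning on the past, $u_t$ and $x_t$. Under $\mathbb P_t$ the process $\mathbf p$ is Gaussian. For $\phi\in H$, the shift $u_t\phi$ has squared posterior Cameron–Martin norm
$$\|\phi\|_t^2:=\|\phi\|_H^2+\sigma^{-2}\sum_{s<t}(u_s^\top u_t)^2\phi(x_s)^2\le\|\phi\|_H^2+\frac{CL}m\sum_{s<t}\phi(x_s)^2 .\tag6$$
The inequality holds outside a rare event determined by the contexts, which we discard.

Put $S=\sum_{z\text{ light}}\mathbb P_t(f_t\in K_z)$. Since $u_t$ is independent of $\mathbf p$ and the past, $\mathbb ES=\mathbb E\sum_{z\text{ light}}V_z$. For light $z$, (6) gives $\|\phi_z\|_t\le C/L$. So (5) and Lemma 2 yield
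$$S\le C\sum_{z\text{ light}}\mathbb P_t(f_t\in I_z)+\delta\lesssim1 .$$

Let $E$ be the event that $x_t$ is within $\rho$ of a light point. Outside $E$, the condition $f_t\in I_z$ for a light $z$ forces $\Delta_t\ge\varepsilon$. Hence $S\lesssim\mathbb P_t(\Delta_t\ge\varepsilon)+\delta$ outside $E$. It remains to show that
$$\mathbb P(E)\lesssim r^{-\nu}\,\mathbb E\Delta_t+\delta .\tag7$$

Put $\ell=\rho L^{-2/(2-\nu)}$. For each $x\in\mathcal G$ farther than $\rho$ from all corners, choose a coordinate vector $e$ with $x\pm\ell e\in\mathcal X$. Set
$$\Lambda_xh=h(x+\ell e)+h(x-\ell e)-2h(x).$$
Split the integral (2) at $\tau=\rho^2$ as $k=k_1+k_2$, where $k_1$ covers $\tau\le\rho^2$. Correspondingly, write $\alpha^2=\operatorname{Var}\Lambda_xF=\alpha_1^2+\alpha_2^2$.

The Gaussian kernel with parameter $\tau$ contributes $6-8e^{-a}+2e^{-4a}$ to this variance, where $a=\kappa^2\ell^2/4\tau$. This is at least $c$ for $\tau\le\ell^2$, and it is always at most $Ca^2$. Therefore
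$$\alpha_1^2\ge c\ell^{2\nu},\qquad\alpha_2^2\le C\ell^4\rho^{2\nu-4}=C\ell^{2\nu}L^{-4}.$$

Let $\phi(y)=\Lambda_xk_1(\cdot-y)/\alpha_1$, a unit vector in the Cameron–Martin space of $k_1$. Then $\|\phi\|_H\le1$, $\Lambda_x\phi=\alpha_1$, and $|\phi|\le k_1(0)^{1/2}\le C\rho^\nu$. Also $|\phi|\le e^{-cL^2}$ outside $B(x,L\rho)$.

Let $M_x$ and $Q_x$ be the mean and variance of $\Lambda_xf_t/\alpha$ under $\mathbb P_t$. On $E$, take $x$ to be the neighbor of $x_t$ in $\mathcal G$. Then (6) gives $\|\phi\|_t^2\le1+CL^{-3}$, and so
$$Q_x\ge\frac{(\Lambda_x\phi)^2}{\alpha^2\|\phi\|_t^2}\ge1-L^{-2}.$$

For each fixed $x$, the variable $\Lambda_xf_t/\alpha$ is unconditionally standard normal. Hence $\mathbb E\exp(-\lambda M_x-\lambda^2(1-Q_x)/2)=1$ for all $\lambda$. Taking $\lambda=L^2$ gives
$$\mathbb P(M_x\le-1,\ Q_x\ge1-L^{-2})\le e^{-L^2/2}.$$
By a union bound over $\mathcal G$, we have $\mathbb P_t(\Lambda_xf_t\ge\alpha)\ge c$ on $E$, outside a rare event. If $\Lambda_xf_t\ge\alpha$ and $f_t$ is regular, then (R2) gives $\Delta_t\ge\alpha/4\gtrsim r^\nu$. This proves (7). $\square$

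*Proof of part 2.* Let $N_z$ be the number of rounds in which $z$ is light. By Lemma 4,
$$r^\nu\,\mathbb E\sum_zV_zN_z\lesssim\mathcal R_T+\delta .\tag8$$

First take the largest scale with $\rho\le1/16$ and $n_1\ge T$. All of $Z_r^\circ$ is then always light, so $\mathcal R_T\gtrsim\sqrt{mT}$. Any single point contributes at most $\sqrt{mT}$ to any $\Psi_r$. This settles the scales with $\rho>1/16$, for which $|Z_r|\lesssim1$.

Now fix a scale with $\rho\le1/16$. Call $z$ a *peak* if $V_z>0$ and $V_{z'}\le2V_z$ for all $z'\in Z_r\cap B(z,3L\rho)$. Start from any $z$ with $V_z\ge r^d/T$, and repeatedly move to a point that violates this condition. We reach a peak within $CL$ steps, and each peak is reached from $\lesssim1$ starting points. Only $\lesssim1$ points lie within $3\rho$ of a corner. Writing $\mathcal P$ for the set of the other peaks, we obtain
$$\Psi_r\lesssim\sqrt{mT}+r^\nu\,\mathbb E\sum_{z\in\mathcal P}\min\{TV_z,n_1\}.\tag9$$

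Call round $s$ *wasted* if $f_s\notin K_{z'}$ for all $z'\in Z_r\cap B(x_s,r)$. Let $N_z'$ count the wasted rounds with $x_s\in B(z,2L\rho)$. By (R1),
$$r^\nu\,\mathbb E\sum_zN'_z\lesssim\mathcal R_T+\delta .\tag{10}$$

Condition on $\mathbf p$ and let $z\in\mathcal P$. If $x_s\in B(z,2L\rho)$ in an unwasted round, then $u_s$ belongs to a fixed set of measure at most
$$U_z:=\sum_{|z'-z|\le3L\rho}V_{z'}\lesssim V_z .$$
Put $t_z=\min\{T,\lceil n_1/(4U_z)\rceil\}$. By Markov's inequality, with probability at least $1/2$ at most $n_1/2$ contexts before round $t_z$ fall in that set. In that case $N'_z\ge n_1/2$ or $N_z\ge t_z$. Hence
$$\mathbb E[N'_z+V_zN_z\mid\mathbf p]\gtrsim\min\{TV_z,n_1\}.$$
Together with (8)–(10), this gives $\Psi_r\lesssim\mathcal R_T$. $\square$

### 5.3 Proof of Proposition 1

The next lemma represents near-optimality as about $L$ independent threshold conditions, one for each distance from $z$. It is the source of the factor $(L/m)^m$.

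Fix $z\in Z_r$. For $1\le j\le J$, define the *slack*
$$s_j(h)=2^{j\nu}\min\{h(z)+\varepsilon-h(x):\ x\in\mathcal X,\ 2^{-j}\le|x-z|\le2^{1-j}\}.$$

**Lemma 5.** *Let $\mathcal J\subset\{1,\dots,J\}$ consist of indices of equal parity. For a constant $c_0>0$, we can write $F=F_0+c_0\sum_{j\in\mathcal J}\xi_j\psi_j$, where the $\xi_j$ are independent standard normal variables that are independent of $F_0$. There are an event $\Omega_0$ and thresholds $b_j\in[-\infty,\infty)$, determined by $F_0$, such that*
$$\{F\in K_z\}=\Omega_0\cap\bigcap_{j\in\mathcal J}\{\xi_j\le b_j\},\qquad c_0(b_j-\xi_j)\le s_j(F).$$
*The same holds with another tolerance, or after adding a deterministic function to $F$.*

*Proof.* By Lemma 1, the kernel $k-c_0^2\sum_j\psi_j\otimes\psi_j$ is positive semidefinite for small $c_0$. This gives the decomposition.

The $\psi_j$ are nonnegative, have disjoint supports and vanish near $z$. So each constraint $F(x)\le F(z)+\varepsilon$ either involves only $F_0$ or bounds one $\xi_j$ from above. On the shell defining $s_j$ we have $\psi_j=2^{-j\nu}$, which gives the last inequality. $\square$

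*Proof of part 1.* We may assume $J\ge1$. In this proof, $K'_z$ and the slacks are defined with tolerance $3\varepsilon$.

The sphere is covered by $3^m$ caps of the form $\{u:u^\top e\ge1/2\}$. Let $Y=(p_2,\dots,p_m)$. By rotation invariance, $z$ is counted with probability at most $3^m\mathbb P(E)$, where
$$E=\{\text{there is }w_0\text{ with }\|w_0\|\le2\text{ such that }z\text{ is }2\varepsilon\text{-optimal for }p_1+w_0^\top Y\}.$$
We will show that, after a small shift of $p_1$, one witness $w_0$ produces a large weighted volume of witnesses.

**Step 1: the shift and the weight.** Let $\zeta\sim\mathcal N(0,I_{m-1}/m)$ be independent of $\mathbf p$. Put
$$a_j=1+\big(\mathbb E_\zeta X_{z,j}(\zeta^\top Y)^2\big)^{1/2}.$$
Consider the seminorm $(\mathbb E_\zeta\sum_{j\le J}X_{z,j}(\zeta^\top Y)^2)^{1/2}$ of $Y$. By Lemma 1, it has second moment at most $CL$, and it is at most $C$ on the Cameron–Martin unit ball. So, outside a rare event,
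$$\sum_{j\le J}a_j^2\le CL,\qquad\text{and, if }\nu>1,\quad\max_i\|\partial_iY(z)\|^2\le CL.$$
Fix such a $Y$, put $\eta=m/L$, and define
$$\phi=-\eta\sum_{j=1}^Ja_j\psi_j,\qquad\omega_j(s)=\min\{1,(2\eta a_j/s)^2\},\qquad W(h)=\mathbf 1_{K'_z}(h)\exp\sum_{j=1}^J\omega_j(s_j(h)).$$
By Lemma 1, $\|\phi\|_H\le Cm/\sqrt L$.

**Step 2: a lower bound on the average weight.** On $E$, put $h_0=p_1+\phi+w_0^\top Y$. The point $z$ is $2\varepsilon$-optimal for $h_0$, and $\bar s_j:=s_j(h_0)\ge\eta a_j$. Impose the following symmetric convex conditions on $\zeta$.

* $\|\zeta\|\le2$ and $X_{z,J}(\zeta^\top Y)\le2a_J$. Each has probability at least $3/4$.
* $X_{z,j}(\zeta^\top Y)\le2\bar s_j/\eta$ for each $j$. By Chebyshev's inequality, this has probability at least $1-(\eta a_j/2\bar s_j)^2\ge\exp(-(\eta a_j/\bar s_j)^2)$.
* If $\nu>1$, $|\zeta^\top\partial_iY(z)|\le r^{\nu-1}$ for each $i\le d$. Each has probability $\gtrsim r^{\nu-1}$.

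By the correlation inequality, they hold together with probability $\gtrsim r^D\exp(-\sum_j(\eta a_j/\bar s_j)^2)$. When they hold, for $x\in B(z,2^{1-j})$ we have
$$2^{j\nu}|\zeta^\top(Y(x)-Y(z))|\le X_{z,j}(\zeta^\top Y)+2d.$$

Let $h=h_0+\eta\,\zeta^\top Y/(2d+2)$. The last display gives $0\le s_j(h)\le2\bar s_j$. On $B(z,r)$, the differences $h(x)-h(z)$ and $h_0(x)-h_0(z)$ agree to within $a_Jr^\nu\le\varepsilon$. Thus $h\in K_z'$ and
$$W(h)\ge\exp\sum_j(\eta a_j/\bar s_j)^2 .$$
This cancels the loss in probability, so $\mathbb E_\zeta[W(h);\|\zeta\|\le2]\gtrsim r^D$.

Let $w$ be uniform in the ball of radius $3$ in $\mathbb R^{m-1}$. On this ball, the density of $w_0+\eta\zeta/(2d+2)$ is at most $(C/\eta)^m$ times that of $w$. Hence
$$\mathbf 1_E\lesssim r^{-D}(CL/m)^m\;\mathbb E_wW(p_1+\phi+w^\top Y).\tag{11}$$

**Step 3: an upper bound on the average weight.** Fix $w$ as well as $Y$, and now let $h=p_1+w^\top Y$. We claim that
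$$\mathbb E_{p_1}W(h+\phi)\le e^{Cm}\big(\mathbb P_{p_1}(h\in K_z')+\delta\big).\tag{12}$$
Since $W\le e^J$, Lemma 2 removes $\phi$ at the cost of a factor $e^{Cm}$ and an additive $\delta$. By the inequality of arithmetic and geometric means, it then suffices to bound the mean of
$$W_{\mathcal J}=\mathbf 1_{K_z'}(h)\exp\Big(2\sum_{j\in\mathcal J}\omega_j(s_j(h))\Big)$$
for each parity class $\mathcal J$.

Apply Lemma 5 to $h$. Given $F_0$ and $h\in K_z'$, the $\xi_j$ are independent, and $\xi_j$ has density at most $C(1+b_j^-)$, where $b^-=\max\{-b,0\}$. Moreover,
$$\omega_j(s_j(h))\le\omega_j(c_0(b_j-\xi_j)),\qquad\int_0^\infty(e^{2\omega_j(s)}-1)\,ds\le C\eta a_j .$$
Therefore
$$\mathbb E[W_{\mathcal J}\mid F_0]\le\mathbb P(h\in K_z'\mid F_0)\exp\Big(C\eta\sum_{j\in\mathcal J}a_j(1+b_j^-)\Big).$$
If $\sum_j(b_j^-)^2\le CL$, the exponent is at most $C\eta L=Cm$ by the Cauchy–Schwarz inequality. Otherwise $h\in K_z'$ forces $\sum_j\xi_j^2>CL$, which is rare. This proves (12).

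Finally, average (11) and (12). For fixed $w$, the process $p_1+w^\top Y$ has the law of $(1+\|w\|^2)^{1/2}F$. If this multiple of $F$ lies in $K'_z$, so does $F$. We conclude that
$$\mathbb P(E)\lesssim r^{-D}(CL/m)^m\big(\mathbb P(F\in K_z')+\delta\big).$$
Summing over $z$ and using Lemma 3 completes the proof. $\square$

*Proof of part 2.* We have $\mathbb EV_z^2=\mathbb P(F,F'\in K_z)$, where $F'=F\cos\varphi+\tilde F\sin\varphi$ and $\varphi$ is the angle between two independent uniform directions. Condition on $\varphi$, and fix $z\in Z_r^\circ$.

Put $K=K_z$ if $\nu<1$, and $K=K_z\cap\{h:|\nabla h(z)|\le2\varepsilon/r\}$ if $\nu>1$. Every regular member of $K_z$ lies in $K$, as one sees by comparing its values at $z$ and $z\pm re_i$. So we may replace $K_z$ by $K$ at the cost of $\delta$.

Apply Lemma 5 to $F$ and $\tilde F$, with $\mathcal J$ the even indices $j\le J/2$. Then $|\mathcal J|\ge cL$. The process $F'$ inherits a decomposition in which the pairs $(\xi_j,\xi_j')$ are independent, with correlation $\cos\varphi$ within each pair. The gradient conditions depend only on $F_0$ and $F_0'$.

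If $F\in K$ and $j\in\mathcal J$, then $s_j(F)\le X_{z,j}(F)+1$, because $r$ is fine and $2^j\le r^{-1/2}$. Thus
$$|b_j|\le|\xi_j|+C(X_{z,j}(F)+1).$$
By Lemma 1 and Gaussian concentration, the squares of the right sides sum to at most $CL$ outside a rare event. So, at the cost of $\delta$, we may restrict to those $F_0$ for which at least half of the $b_j$ lie in $[-C,C]$.

For a standard normal pair with correlation $\cos\varphi$, we have
$$\mathbb P(\xi\le b,\xi'\le b')\le\sqrt{\Phi(b)\Phi(b')}\,\exp\big(-c\varphi\,\mathbf 1\{|b|\le C\}\big).\tag{13}$$
To see this for $\varphi\le\pi/2$, note that the pair is conditionally i.i.d. given a common Gaussian component. The square of the left side is therefore at most $\mathbb P(\xi,\xi'\le b)\,\Phi(b')$. Differentiating in the correlation gives
$$\mathbb P(\xi,\xi'\le b)=\Phi(b)-\frac1{2\pi}\int_0^\varphi e^{-b^2/(1+\cos y)}dy,$$
and (13) follows. For $\varphi>\pi/2$, use monotonicity in the correlation and halve $c$.

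Let $Q=\mathbb P(F\in K\mid F_0)$ and $Q'=\mathbb P(F'\in K\mid F'_0)$. Multiplying (13) over $j$ and using the symmetry between $Q$ and $Q'$ gives
$$\mathbb P(F,F'\in K)\le e^{-c\varphi L}\,\mathbb E\sqrt{QQ'}+\delta\le e^{-c\varphi L}\,\mathbb E[Q;\,Q'>0]+\delta .$$
If $\nu>1$, then $Q'>0$ requires $|\nabla F'(z)|\le2\varepsilon/r$. Given $F$, this has probability at most $(C\varepsilon/(r\sin\varphi))^d$. So, in both ranges of $\nu$,
$$\mathbb E[Q;\,Q'>0]\lesssim v_z\,r^D\sin^{-d}\varphi .$$

The density of $\varphi$ is at most $C\sqrt m\sin^{m-2}\varphi$. Since $m\ge d+2$,
$$\mathbb EV_z^2\lesssim v_zr^D\int_0^\infty\varphi^{m-2-d}e^{-c\varphi L}d\varphi+\delta\lesssim v_zr^D(Cm/L)^m+\delta .$$
Sum over $z$ using Lemma 3. The error term is absorbed because $(m/L)^m\ge1/T$. $\square$

### 5.4 Proof of Proposition 2

*Proof of part 1.* Put into $\mathcal A$ all points within $r^{1/4}$ of the boundary of $\mathcal X$. Their number is at most $Cr^{1/4-d}\le Cr^{-d}e^{-cL^2/m}$.

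For any other $z$, let $\mathcal J$ be the even indices in $[J/4,J/2]$, and let $N=|\mathcal J|\ge cL$. Define
$$\Lambda_jh=2^{j\nu}\big(2h(z)-h(z+2^{-j}e_1)-h(z-2^{-j}e_1)\big),\qquad\Lambda=\sum_{j\in\mathcal J}\Lambda_j .$$
Since $|\Lambda_jh|\le2X_{z,j}(h)$, Lemma 1 gives $\operatorname{Var}\Lambda F\le CL$. By Lemma 5, $\Lambda_jF=\Lambda_jF_0-2c_0\xi_j$. So the vector $(\Lambda_jF)_j$ has density at most $C^N$.

Fix a small $c_1>0$. For large $T$, every $\Lambda_j$ is at least $-c_1$ on $K_z$. The simplex $\{y_j\ge-c_1,\ \sum_jy_j\le c_1N\}$ has volume at most $(2ec_1)^N$. Hence $\{F\in K_z,\ \Lambda F\le c_1N\}$ is rare when $c_1$ is small enough.

The vector $G=(\Lambda p_l)_{l\le m}/\sqrt{\operatorname{Var}\Lambda F}$ is standard normal. We have shown that, for each $u$ and outside a rare event, $u^\top\mathbf p\in K_z$ implies $(u^\top G)^2\ge2c_2L$, where $c_2>0$ is a constant.

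Put $z$ into $\mathcal A$ if $\|G\|^2\ge m+c_2L$. Since $m\ge L$, this has probability at most $e^{-cL^2/m}$, which gives the first bound.

If $z\notin\mathcal A$ and $(u^\top G)^2\ge2c_2L$, then the component of $G$ orthogonal to $u$ has squared norm at most $m-c_2L$. This last event is independent of $u^\top\mathbf p$ and has probability at most $e^{-cL^2/m}$. Hence
$$\mathbb E[V_z;\,z\notin\mathcal A]\le v_ze^{-cL^2/m}+\delta ,$$
and Lemma 3 gives the second bound. $\square$

*Proof of part 2.* Let $\varrho$ be the inner product of two independent uniform directions, so that $\mathbb Ee^{\lambda\varrho}\le e^{\lambda^2/2m}$. For $z\in Z_r^\circ$, hypercontractivity and Lemma 3 give
$$\mathbb EV_z^2\le\mathbb E\,v_z^{2-2|\varrho|}\lesssim r^{2d}\,\mathbb Ee^{CL|\varrho|}\le2r^{2d}e^{CL^2/m}.$$
Sum over $z$. $\square$

### 5.5 Proof of Theorem 2 and Corollary 1

*Proof of Theorem 2.* By Theorem 1, it suffices to estimate $\Psi$.

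**Upper bound in (3).** Put $M=(CL/m)^m$. Lemma 3 and Proposition 1 give
$$\Psi_r\lesssim\min\{Tr^\nu,\ Mr^{-\nu-D}\}\le(Tr^\nu)^{1-q}(Mr^{-\nu-D})^q=T^{1-q}M^q .$$

**Upper bound in (4).** Put $a=Tr^\nu$ and $b=mr^{-\nu-d}$. We always have
$$\Psi_r\lesssim\min\{a,b\}\le a^{1-\bar q}b^{\bar q}=m^{\bar q}T^{1-\bar q},$$
which suffices for $m\ge L^2$.

Now let $m<L^2$. If $r$ is not fine, then $b\lesssim T^{(1-\bar q)/4}$, which is small enough. If $r$ is fine, Proposition 2 also gives $\Psi_r\lesssim\lambda(a+b)$ with $\lambda=e^{-cL^2/m}$. Since $\bar q\le1/2$,
$$\Psi_r\lesssim\min\{a,\lambda b\}+\min\{\lambda a,b\}\le2\lambda^{\bar q}\,m^{\bar q}T^{1-\bar q}.$$

**Lower bounds.** For $0\le\lambda\le1$ we have $\min\{x,y\}\ge\lambda x-\lambda^2x^2/y$. Apply this on $Z_r^\circ$, use $\sum_{Z_r^\circ}v_z\ge c$, and optimize over $\lambda$. For $r\le1/16$ this gives
$$\Psi_r\ge c\min\{Tr^\nu,\ mr^{-\nu}/\Pi_r\}.$$

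For (3), put $M=(cL/m)^m$ with a small $c\le1$, and take the largest scale with $r^{2\nu+D}\le M/T$. This scale is fine because $M\le T^{1/e}$. Proposition 1 gives $\Psi_r\gtrsim Tr^\nu$, which is the claim.

For (4), take the largest scale $r\le1/16$ with $r^{2\nu+d}\le me^{-CL^2/m}/T$. Proposition 2 again gives $\Psi_r\gtrsim Tr^\nu$.

In either case, if no such scale exists, the claimed bound is weaker than $\Psi\ge c\sqrt{mT}$. $\square$

*Proof of Corollary 1.* The two sufficiency statements follow directly from (3) and (4).

Suppose $m\ge\lambda L$ along a subsequence, with $\lambda>0$ small. Monotonicity in $m$ and (3) show that the exponent is at least $1-q+q\lambda\log(c/\lambda)-o(1)$ there.

Suppose instead that $m\le\lambda L$ along a subsequence, with $\lambda\ge1$. Monotonicity and (4) show that the exponent is at most $1-\bar q-c/\lambda+o(1)$ there.

For part 2, choose $\lambda\ge1$ with $C/\lambda<1-\bar q-a$. Then apply the lower bound in (4) at $T=\lfloor e^{m/\lambda}\rfloor$. $\square$
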